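\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Small Noise Makes Learning Rates Transfer Across Depth\\
for Polynomially Many Steps of Any Layerwise Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depthwise hyperparameter transfer is the claim that a learning rate tuned on a shallow residual network stays nearly optimal for a deep one. For nonlinear networks, its theoretical support comes from one-step smoothness bounds and from infinite-depth limits at a fixed training time. We show that smoothness alone cannot give transfer over long runs. In a smooth network with $1/K$ branch scaling, transfer from depth $K$ fails after $O(\log K)$ steps of gradient descent or Muon.

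We then show that a small perturbation repairs this for every layerwise optimizer. Add independent Gaussian noise of total variance $\sigma^2$ along each forward and backward pass. At fixed width, the laws of the $T$-step training runs at depth $K$ and at any larger depth are within $\widetilde O(T^{5/2}/(\sigma^4K))$ in total variation. The regret of the transferred learning rate obeys the same bound. The optimizer may be discontinuous and the branches need only be Lipschitz, so the result covers AdamW, sign descent, exact Muon and row normalization on ReLU networks and pre-norm transformers with bounded weights. With noise correlated across depth on dyadic scales, the bound improves to $\widetilde O(T/(\sigma^2K))$. The resulting horizon $T\approx\sigma^2K$ is optimal up to logarithms among all Gaussian perturbations of this size that are drawn afresh at each pass.
\end{abstract}

\section{Introduction}

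A large model is usually trained once, with hyperparameters found on a small proxy. For residual networks, the standard recipe multiplies each of the $K$ branches by $1/K$ and keeps the learning rate of a normalized optimizer fixed \citep{dey,wong}. Its purpose is that the best learning rate for a whole training run of the proxy should also be nearly best for the target. Since training runs are long, the question to settle is the following.
\begin{center}
\emph{For which optimizers, and for how many steps, is a learning rate tuned at depth $K$\\ guaranteed to be nearly optimal at every larger depth?}
\end{center}

\citet{wong} ask for optimizers whose best learning rate transfers across depth, and for a theory that is not tied to one architecture, one initialization or an infinite limit. They prove that $1/K$ scaling makes the Lipschitz and smoothness constants of the loss independent of $K$. This controls a single step, but it does not compare the outcomes of training at two depths. Infinite-depth limits do make that comparison \citep{chizat,ccm,gibson,feng}. Their proofs propagate an error from each step to the next, which requires a regular update rule and in general costs a factor at least exponential in the training time. We show that this loss is real: under the assumptions of \citet{wong}, transfer can fail after $O(\log K)$ steps (Theorem~\ref{thm:lower}). A general guarantee for longer runs therefore requires some change to the training procedure.

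The change we make is to add a little Gaussian noise to the residual stream and to the backpropagated signal. The optimizer is left as it is. \textbf{With this noise, hyperparameters transfer from depth $K$ to all larger depths for a number of steps polynomial in $K$, with no regularity assumption on the optimizer} (Theorem~\ref{thm:main}). The noise level may tend to zero as a power of $K$. A second noise design reaches the longest possible horizon up to logarithms (Theorem~\ref{thm:tree}). At fixed width and fixed noise level, the number of steps for which transfer holds is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Noise & Transfer holds for & Transfer can fail at\\
\hline
None & & $T=O(\log K)$\\
Independent across layers & $T\le K^{2/5}/\mathrm{polylog}\,K$ & $T=O(K\log K)$\\
Multiscale & $T\le K/\mathrm{polylog}\,K$ & $T=O(K\log K)$\\
\hline
\end{tabular}
\end{center}

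The proof of Theorem~\ref{thm:main} does not propagate errors over training steps. We encode the behavior of one layer during the \emph{entire} run, including its optimizer, as one element of a normed algebra. Stacking layers is multiplication in this algebra, and every stack has norm at most one, however unstable its training is. Depth transfer then becomes an error estimate for a product formula of Trotter type.

\section{Preliminaries}
\subsection{Settings, Notations and Assumptions}

The hidden state of a whole minibatch lies in $\R^n$, and $|\cdot|$ is the Euclidean norm. The layers repeat a fixed pattern of $q$ types; a transformer has $q=2$. All depths are multiples of $q$ and at least $2$. Training has steps $t=0,\dots,T$ with $T\ge1$, hence $N=2T+2$ passes.

\begin{definition}[Residual Network with Noisy Passes]\label{def:net}
Let $\alpha=\beta/K$. Given an input $x^t$, a loss $l_t$ and weights $W_k=W_k^t$, step $t$ computes, for $k=1,\dots,K$,
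\begin{align*}
y_0&=x^t+\xi_0, & y_k&=y_{k-1}+\alpha f_k(y_{k-1},W_k)+\xi_k,\\
p_K&=\nabla l_t(y_K)+\zeta_K, & p_{k-1}&=p_k+\alpha\,\partial_yf_k(y_{k-1},W_k)^\top p_k+\zeta_{k-1}.
\end{align*}
The optimizer of layer $k$ receives $G_k^t=\partial_Wf_k(y_{k-1},W_k)^\top p_k$. We write $\mathcal L_t$ for the loss at the same weights and data with the noise switched off.
\end{definition}

Thus $\alpha G_k^t$ is the ordinary backpropagated gradient of $l_t(y_K)+\sum_k\langle\zeta_k,y_k\rangle$. The \emph{accumulated noise} at layer $k$ is $\xi_0+\dots+\xi_{k-1}$ in a forward pass and $\zeta_K+\dots+\zeta_k$ in a backward pass. At the \emph{exit} of a pass it is the sum of all $K+1$ terms.

\begin{definition}[Noise of Level $\sigma$]\label{def:noise}
Let $\sigma\in[0,1]$. The noise has level $\sigma$ if in each pass it is centered, jointly Gaussian and independent of all other sources of randomness, and each accumulated noise has covariance at most $\sigma^2I_n$, with equality at the exit. Level $0$ is ordinary training. We use two designs, each with the same form in both directions.
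\begin{itemize}
\item \textbf{Independent noise.} The $K+1$ terms are independent. The two end terms have covariance $\frac{\sigma^2}{2K}I_n$ and the others have covariance $\frac{\sigma^2}{K}I_n$.
\item \textbf{Multiscale noise.} Let $K=q2^J$ and split the layers into $2^J$ consecutive groups of $q$. The accumulated noise at the layer of type $c$ in group $i$ is
\[
\sigma\sum_{j=0}^{J}a_j\,\gamma_{c,j,\lceil i2^{j-J}\rceil},\qquad
a_j^2=\frac1{(j+1)(j+2)}\ \ (j<J),\qquad a_J^2=\frac1{J+1}.
\]
At the exit it is $\sigma\gamma$. All the $\gamma$'s are independent $\mathcal N(0,I_n)$ vectors.
\end{itemize}
\end{definition}

Let $\omega_0,\omega_1,\dots,\omega_K$ be independent random seeds. All maps below are Borel and do not depend on $K$.

\begin{assumption}[Layerwise Optimizer]\label{as:opt}
The weight $W_k^t$ is a function of $\omega_k$ and $G_k^0,\dots,G_k^{t-1}$ with values in a set $\Omega$. This function, the law of $\omega_k$ and the branch $f_k$ depend on $k$ only through its type.
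\end{assumption}

\begin{assumption}[Lipschitz Branches]\label{as:branch}
For $W\in\Omega$, the map $f_k(\cdot,W)$ is $L_f$-Lipschitz, $|f_k(0,W)|\le C_f$, and $\|\partial_yf_k(\cdot,W)\|_{\mathrm{op}}\le L_f$. Where $f_k$ is not differentiable, $\partial_yf_k$ and $\partial_Wf_k$ denote the maps that backpropagation uses.
\end{assumption}

\begin{assumption}[Data and Loss]\label{as:data}
The pair $(x^t,l_t)$ is a function of $\omega_0$ and $(y_K^s,p_0^s)_{s<t}$. It satisfies $|x^t|\le C_x$, $|l_t(0)|\le L_J$ and $|\nabla l_t|\le L_J$.
\end{assumption}

\begin{remark}
Assumptions~\ref{as:branch} and~\ref{as:data} correspond to the first-order hypotheses of \citet{wong}; their second-order hypotheses are not needed. Assumption~\ref{as:opt} allows any initial law on $\Omega$, any optimizer state and any schedule. Assumption~\ref{as:data} allows random minibatches and trained embedding and output layers. Appendix~\ref{app:discussion} checks the assumptions for standard models.
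\end{remark}

The \emph{transcript} of a run is $(\omega_0,(y_K^t,p_0^t)_{t\le T})$. It determines every prediction and the whole loss curve of the noisy network. We write $d(K,K')$ for the total variation distance between the laws of the transcripts at depths $K$ and $K'$, with the same hyperparameters and the same $\sigma$. The letter $C$ denotes constants that depend only on $q,\beta,L_f,C_f,C_x,L_J$.

\subsection{Related Works}

\paragraph{Hyperparameter Transfer.}
Transfer across width was introduced by \citet{yang5}. Depth rules were derived by \citet{yang6}, \citet{bordelon}, \citet{dey} and \citet{zheng}. \citet{hayou} proves that the optimal learning rate converges with width in linear networks, and \citet{ghosh} define fast transfer through the regret of the transferred value. Growing horizons have been analyzed for width in shallow linear networks \citep{sakai} and in random feature models \citep{wen}. We know of no earlier depth transfer theorem for general nonlinear networks over polynomial horizons.

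\paragraph{Infinite-Depth Limits.}
The closest results are those of \citet{chizat}, who proves convergence of gradient descent to a mean ODE, and their extensions to joint limits \citep{ccm,ccm2}, to AdamW on transformers \citep{gibson} and to fluctuations \citep{feng}. All of them fix the training time. \citet{ccm} note that their constants are super-exponential in the number of steps and raise the problem of improving them. These works treat noise-free training and pathwise errors, and several track the width sharply. We compare laws of slightly noisy runs at fixed width, and in exchange obtain polynomial dependence on $T$ for arbitrary optimizers.

\paragraph{Noise and Product Formulas.}
Removing an exponential worst case by a small perturbation is the idea of smoothed analysis \citep{spielman}. Noise in the residual stream has been used as a regularizer \citep{liu}. Our norm is a classical version of the norm on interactive strategies \citep{gutoski}, and its submultiplicativity is related to the product theorem of \citet{maurer}. The use of heat-kernel smoothing follows work on the Trotter formula in operator norm \citep{cachia} and on Euler schemes with measurable drift \citep{bencheikh}. Here signals travel in both directions, so the network is not an Euler scheme run forward in depth. Multiscale noise is modeled on the binary tree mechanism of differential privacy \citep{dwork,chan}, and the random subnetwork in its analysis resembles stochastic depth \citep{huang}. The proofs below use only textbook facts.

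\section{Main Theorems}
\subsection{Depth-Independent Training Runs}

Training can amplify a small discrepancy between two depths exponentially fast, so we do not try to keep two trajectories close under the same noise. We compare their laws.

\begin{theorem}[Depth Transfer over Polynomial Horizons]\label{thm:main}
Under Assumptions~\ref{as:opt}--\ref{as:data}, with independent noise of level $\sigma>0$, for all $T$ and all $K'\ge K$,
\[
d(K,K')\le C\sqrt n\;T^{5/2}\bigl(\sigma^{-2}+n+\log K\bigr)^2\,\frac{\log K}{K}.
\]
\end{theorem}

The optimizer and its learning rate enter the bound only through the set $\Omega$. The theorem also shows that the law of the transcript has an infinite-depth limit for every such optimizer, since the laws form a Cauchy sequence.

The next proposition bounds the effect of the noise on a step. The gradient error is measured in the dual block norm used by \citet{wong}.

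\begin{proposition}[Size of the Perturbation]\label{prop:small}
Under Assumptions~\ref{as:opt}--\ref{as:data}, any noise of level $\sigma$ satisfies $\E|l_t(y_K^t)-\mathcal L_t|\le C\sigma\sqrt n$. Suppose also that the branches are $C^1$, that $\partial_Wf_k$ is bounded, and that $\nabla l_t$, $\partial_yf_k$ and $\partial_Wf_k$ are Lipschitz in $y$, all uniformly. Then
\[
\E\sum_{k=1}^K\bigl|\alpha G_k^t-\nabla_{W_k}\mathcal L_t\bigr|\le C'\sigma\sqrt n,
\]
where $C'$ does not depend on $K$, $t$ or $\sigma$.
\end{proposition}

\paragraph{From Total Variation to Learning Rate Transfer.}
Let $\eta$ range over any set of hyperparameter settings for which the assumptions hold with common constants. A setting may be a learning rate, a whole schedule, or a choice of optimizer. Let $F_K(\eta)$ be the expected value of a \emph{score}, that is, a function of the transcript with values in $[0,1]$. The \emph{regret} of $\eta$ at depth $K$ is $F_K(\eta)-\inf F_K$.

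\begin{corollary}[Transfer of the Optimum]\label{cor:transfer}
Let $\varepsilon$ be the bound in Theorem~\ref{thm:main}, or in Theorem~\ref{thm:tree} below for multiscale noise.
\begin{enumerate}
\item[(a)] Every minimizer of $F_K$ has regret at most $2\varepsilon$ at depth $K'$.
\item[(b)] If the objective is the final noise-free loss $\E\mathcal L_T$, the regret is at most $C(\varepsilon+\sigma\sqrt n)$.
\item[(c)] Average $F_K$ and $F_{K'}$ over a window of half-width $w$ in $u=\log\eta$, and let $u_K,u_{K'}$ minimize the averages on an interval. Suppose the average at depth $K'$ exceeds its minimum by at least $\lambda(u-u_{K'})^2$ there. Then $|u_K-u_{K'}|\le\varepsilon/(\lambda w)$, and the regret of $u_K$ for this average is at most $\varepsilon^2/(\lambda w^2)$.
\end{enumerate}
\end{corollary}

For example, at fixed width, independent noise with $\sigma=K^{-1/10}$ gives noise-free regret $\widetilde O(K^{-1/10})$ for all $T\le K^{1/5}$. Part (c) is the quadratic gain behind fast transfer in \citet{ghosh}.

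\subsection{The Optimal Horizon}

A longer horizon can be obtained by choosing how the noise is correlated across depth.

\begin{theorem}[Nearly Linear Horizon]\label{thm:tree}
Under Assumptions~\ref{as:opt}--\ref{as:data}, with multiscale noise of level $\sigma>0$, for all $T$ and all depths $K'\ge K$ of the form $q2^J$,
\[
d(K,K')\le C\,T\bigl(\sigma^{-2}+n\bigr)\frac{\log^3K}{K}.
\]
\end{theorem}

For $T\le K$, the choice $\sigma=(T/K)^{1/3}$ gives noise-free regret $\widetilde O((T/K)^{1/3})$ at fixed width. The last theorem shows that some perturbation is necessary, and that no noise of level $\sigma$ improves on the horizon of Theorem~\ref{thm:tree} by more than logarithmic factors.

\begin{theorem}[Failure of Transfer]\label{thm:lower}
There are absolute constants $C_0$ and $m$, with $m$ a power of two, and one training problem with $n=q=1$ and a fixed validation score, such that the following holds. The branch, the loss and the score are smooth and have bounded derivatives of all orders. Train by gradient descent, $W_k^{t+1}=W_k^t-\eta G_k^t$, with any noise of level $\sigma\in[0,1]$. If
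\[
K\ge C_0\qquad\text{and}\qquad T\ge C_0(1+\sigma^2K)\log K,
\]
then there is a sweep range $[0,\bar\eta]$ in which every learning rate has regret at least $1/200$ at depth $K$ or at depth $mK$.

For $\sigma=0$ one may take $\bar\eta=1$. In that case the same conclusion holds, for a problem with $n=2$, under Muon or row normalization without momentum.
\end{theorem}

Both problems satisfy all the hypotheses of \citet{wong}, so their losses are Lipschitz and $L$-smooth uniformly in depth. The first also shows that the factor $1/K$ in Theorems~\ref{thm:main} and~\ref{thm:tree} cannot be improved (Remark~\ref{rem:rate}).

\subsection{Proof Sketch}

\paragraph{(i) A training run is a product.}
A stretch of layers receives one vector and returns one vector in each pass. We describe it by the density of its $N$ outputs given its $N$ inputs. Joining two stretches multiplies these kernels. We measure a kernel by how well an adaptive choice of inputs can detect it. This norm is submultiplicative, and true stretches have norm at most one.

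\paragraph{(ii) Noise hides a layer.}
Put $\tau=1/K$, and let $P_s$ be a stretch that only adds noise of variance $\sigma^2s$. A layer with $P_s$ on one side differs from no layer by $\kappa\tau/\sqrt s$, where $\kappa\approx\sqrt T/\sigma$. The optimizer acts only through past passes, on which we condition, so its regularity plays no role.

\paragraph{(iii) The other layers act like noise.}
The noise next to a layer has only $s=\tau$, which is too little. We show that a long stretch of trained layers is a signed combination of kernels ending in $P_s$, and that it smooths as well as $P_s$ with $s\approx\kappa^{-2}$, up to a logarithm.

\paragraph{(iv) Local errors add.}
We replace one group of layers at a time by many groups with smaller multipliers. The first-order terms cancel, and by (iii) each replacement costs $\widetilde O(\mathrm{poly}(T,1/\sigma)\,\tau^2)$ on average. There are at most $1/\tau$ replacements.

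\paragraph{(v) The optimal horizon.}
For Theorem~\ref{thm:tree}, we view a depth-$K$ network as a random half of a depth-$2K$ network. Multiscale noise absorbs the discrepancy at logarithmic cost. For Theorem~\ref{thm:lower}, we start at distance $K^{-1/2}$ from an unstable point, so the escape time depends on the depth.

\section{Conclusion}

Depth-uniform smoothness does not guarantee that learning rates transfer beyond logarithmically many steps. After a small Gaussian perturbation of the two passes, first-order bounds alone give transfer for polynomially many steps of any layerwise optimizer. With multiscale noise, the guarantee reaches the worst-case limit $T\approx\sigma^2K$.

The results have limits. The bounds are polynomial in the state dimension and, like those of \citet{wong}, exponential in $\beta L_f$, so they are not numerically informative at today's depths. We report no experiments. We do not know the best exponent of $T$ for independent noise. The analysis does not cover $K^{-1/2}$ branch scaling, or optimizers that couple the layers directly, as global gradient clipping does.

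\appendix
\section{Proof of the Main Theorems}

\subsection{Bounds on a Single Pass}

\begin{lemma}[Forward and Backward Boundedness]\label{lem:bounded}
Let $\Gamma$ be the largest norm of an accumulated noise in a pass. Every value $y_k$ or $p_k$ computed in that pass has norm at most $C(1+\Gamma)$, and $L^2$ norm at most $C(1+\sigma\sqrt n)$.
\end{lemma}
\begin{proof}
Summing the recursions gives
\begin{align*}
|y_k|&\le C_x+\beta C_f+|\xi_0+\dots+\xi_k|+\alpha L_f\sum_{i<k}|y_i|,\\
|p_k|&\le L_J+|\zeta_K+\dots+\zeta_k|+\alpha L_f\sum_{i>k}|p_i|.
\end{align*}
Apply the discrete Gr\"onwall inequality, either pathwise or after taking $L^2$ norms, and use $(1+\alpha L_f)^K\le e^{\beta L_f}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let bars denote the noise-free passes at the same weights and data. We have $|y_k-\bar y_k|\le|\xi_0+\dots+\xi_k|+\alpha L_f\sum_{i<k}|y_i-\bar y_i|$. Hence $\E|y_k-\bar y_k|\le e^{\beta L_f}\sigma\sqrt n$, which gives the first claim. Under the extra hypotheses, and since $|\bar p_i|\le C$,
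\[
\E|p_k-\bar p_k|\le\sigma\sqrt n+C'\max_i\E|y_i-\bar y_i|+\alpha L_f\sum_{i>k}\E|p_i-\bar p_i|.
\]
So $\E|p_k-\bar p_k|\le C'\sigma\sqrt n$. Finally $|G_k-\bar G_k|\le C'(|p_k-\bar p_k|+|y_{k-1}-\bar y_{k-1}|)$, and $\alpha\bar G_k=\nabla_{W_k}\mathcal L_t$. Multiply by $\alpha$ and sum over $k$.
\end{proof}

\subsection{The Algebra of Training Runs}

Number the passes $r=1,\dots,N$, so that odd passes are forward and even passes are backward. A layer with seed $\omega$ reads a vector $w_r$ in pass $r$ and returns $w_r+K^{-1}b_r(w_{\le r},\omega)$, where
\begin{equation}\label{eq:b}
b_{2t+1}=\beta f(w_{2t+1},W^t),\qquad b_{2t+2}=\beta\,\partial_yf(w_{2t+1},W^t)^\top w_{2t+2}.
\end{equation}
By Assumption~\ref{as:opt}, $W^t$ is a function of $\omega$ and $w_{\le2t}$. Hence $b_r$ does not depend on $K$, and it is $L$-Lipschitz in $w_r$ with $L=\beta L_f$. Its dependence on $w_{<r}$ is merely Borel.

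Until the end of Appendix~\ref{app:lemmas}, we work with any Borel maps $b_r$ that are $L$-Lipschitz in $w_r$ and satisfy $|b_r|\le R$. In this part, $C$ denotes absolute constants. Put
\[
\kappa^2=1+4N\bigl(R^2/\sigma^2+nL^2\bigr),\qquad D=\sqrt{nN}.
\]

A \emph{kernel} is a Borel function $X(u,v)$ of $u,v\in(\R^n)^N$. We think of $u$ and $v$ as the values at the left and right ends of a stretch of the network. Its \emph{input} $x_r$ and \emph{output} $z_r$ in pass $r$ are $(x_r,z_r)=(u_r,v_r)$ for odd $r$ and $(x_r,z_r)=(v_r,u_r)$ for even $r$. The product of two kernels is
\[
(XY)(u,v)=\int X(u,w)Y(w,v)\,dw.
\]

Let $g_s$ be the density of $\mathcal N(0,\sigma^2sI_n)$. For $s,a,c>0$ and $\tau\ge0$, define $P_s=\prod_rg_s(z_r-x_r)$ and
\begin{equation}\label{eq:S}
S_\tau(a,c)=\E_\omega\int\prod_{r=1}^Ng_{a_r}(w_r-x_r)\,g_{c_r}\bigl(z_r-w_r-\tau b_r(w_{\le r},\omega)\bigr)\,dw,
\end{equation}
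where $(a_r,c_r)=(a,c)$ for odd $r$ and $(a_r,c_r)=(c,a)$ for even $r$. This kernel describes one layer with multiplier $\tau$, with noise of variance $\sigma^2a$ on its left and $\sigma^2c$ on its right. There is one such kernel for each type, and we show the type only when needed. Convolution of Gaussians gives
\[
P_sP_{s'}=P_{s+s'},\qquad P_sS_\tau(a,c)P_{s'}=S_\tau(a+s,c+s'),\qquad S_0(a,c)=P_{a+c}.
\]
We set $B_\tau(a,c)=S_\tau(a,c)-P_{a+c}$. The symbol $P_0$ and empty products stand for a formal unit of norm one.

Every product of kernels $P_s$ and $S_\tau(a,c)$ is nonnegative and bounded. Indeed, after bounding the last Gaussian factor of each pass by its maximum, the remaining factors integrate to one in chronological order. All kernels below are finite linear combinations of such products, so multiplication is defined everywhere and is associative.

\begin{definition}[Interactive Norm]
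A \emph{certificate} for $X$ is a sequence of Borel functions $V_r(x_{\le r},z_{\le r})\in[0,\infty]$, $r=0,\dots,N$, such that
\[
V_N\ge|X|,\qquad \int V_r\,dz_r\le V_{r-1}\quad\text{for all }x_{\le r},z_{<r}.
\]
We let $\|X\|$ be the infimum of the constant $V_0$ over all certificates.
\end{definition}

Certificates can be added and scaled, so $\|\cdot\|$ satisfies the triangle inequality.

\begin{lemma}[Properties of the Norm]\label{lem:norm}\leavevmode
\begin{enumerate}
\item[(a)] $\|XY\|\le\|X\|\,\|Y\|$.
\item[(b)] If each input $x_r$ is a Borel function of $z_{<r}$, then $\int|X|\,dz\le\|X\|$.
\item[(c)] Suppose $X=\E_\omega\int\widehat X_\omega\,dh$, where $\widehat X_\omega$ has output $(h_r,z_r)$ in pass $r$ and has certificates $\widehat V_r$ that are jointly Borel in $\omega$ and the other variables. Then $\|X\|\le\E_\omega\widehat V_0$.
\item[(d)] Suppose $X=\prod_rk_r$ and $X'=\prod_rk_r'$, where $k_r$ and $k_r'$ are probability densities in $z_r$ given $(x_{\le r},z_{<r})$. If always $\mathrm{KL}(k_r\|k_r')\le\delta$, then $\|X-X'\|\le2\sqrt{N\delta}$.
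\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given certificates $V$ and $V'$ for $X$ and $Y$, set
\[
U_r=\int V_r(u_{\le r},w_{\le r})\,V_r'(w_{\le r},v_{\le r})\,dw_{\le r}.
\]
Then $U_N\ge|XY|$ and $U_0=V_0V_0'$. For odd $r$, integrate first over $v_r$, the output of $Y$, and then over $w_r$, the output of $X$. This gives $\int U_r\,dv_r\le U_{r-1}$. For even $r$, integrate first over $u_r$ and then over $w_r$.

(b) Integrate over $z_N,\dots,z_1$ in turn.

(c) The functions $\E_\omega\int\widehat V_r\,dh_{\le r}$ form a certificate for $X$.

(d) By Jensen's inequality, $\int\sqrt{k_rk_r'}\,dz_r\ge e^{-\delta/2}$. Write $X_r=k_1\cdots k_r$ and $X_r'=k_1'\cdots k_r'$. Then
\[
V_r=X_r+X_r'-2e^{-(N-r)\delta/2}\sqrt{X_rX_r'}
\]
is a certificate for $(\sqrt X-\sqrt{X'})^2$ with $V_0\le N\delta$, and $X_r+X_r'$ is one for $X+X'$. For every $\epsilon>0$,
\[
|X-X'|\le\epsilon(X+X')+\frac1{2\epsilon}\bigl(\sqrt X-\sqrt{X'}\bigr)^2.
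\]
So $\|X-X'\|\le2\epsilon+N\delta/(2\epsilon)$, and we optimize over $\epsilon$. These certificates are explicit, so they can be used in (c).
\end{proof}

\subsection{First-Order and Second-Order Bounds for One Layer}

\begin{lemma}[One-Layer Bounds]\label{lem:layer}
We have $\|P_s\|\le1$ and $\|S_\tau(a,c)\|\le1$. For $\delta\ge0$, $a,c\in(0,1]$, and $0<\tau'\le\tau$ with $\tau L\le1/2$,
\begin{align}
\|P_{s+\delta}-P_s\|&\le D\delta/s,\label{eq:heat}\\
\|B_\tau(a,c)\|&\le\kappa\tau/\sqrt{\max(a,c)},\label{eq:first}\\
\|B_\tau(a,c)/\tau-B_{\tau'}(a,c)/\tau'\|&\le\kappa^2\tau/\min(a,c).\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
The first two claims follow by taking partial products as certificates. For $S_\tau$ we use Lemma~\ref{lem:norm}(c) with $h=w$. The divergence $\mathrm{KL}(g_{s+\delta}\|g_s)$ equals $\frac n2(\delta/s-\log(1+\delta/s))$, which is at most $n\delta^2/(4s^2)$. So Lemma~\ref{lem:norm}(d) gives \eqref{eq:heat}.

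\emph{First-order bound.} Let $s=\max(a,c)$ and $v=\sigma^2s$. Fix $\omega$, and let $h_r$ be the noise added in pass $r$ on the side with the smaller variance, choosing a side if $a=c$. We treat $h_r$ as an extra output. The map $\Theta_r(w)=w+\tau b_r(w_{<r},w,\omega)$ is a bi-Lipschitz bijection of $\R^n$. There are two kinds of passes.

If $h_r$ is added before the layer, then $w_r=x_r+h_r$. Given $h_r$ and the past, $z_r$ has law $\mathcal N(w_r+\tau b_r,vI)$. Its divergence from the law at $\tau=0$ is at most $\tau^2R^2/(2v)$.

If $h_r$ is added after the layer, then $w_r=\Theta_r^{-1}(z_r-h_r)$. Given $h_r$ and the past, $z_r-h_r$ has the law of $\Theta_r(w)$ with $w\sim\mathcal N(x_r,vI)$. Let $\nabla b_r$ be the Jacobian in $w$, which exists almost everywhere. By the change of variables formula, the divergence from the law at $\tau=0$ is
\[
\E\Bigl[\frac{\tau\langle w-x_r,b_r\rangle}{v}+\frac{\tau^2|b_r|^2}{2v}-\log\det(I+\tau\nabla b_r)\Bigr].
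\]
Gaussian integration by parts turns the first term into $\tau\,\E\operatorname{tr}\nabla b_r$. Each eigenvalue $\lambda$ of $\tau\nabla b_r$ has $|\lambda|\le\tau L\le1/2$, so $|\lambda-\log(1+\lambda)|\le|\lambda|^2$. The divergence is therefore at most $\tau^2(R^2/(2v)+nL^2)$.

In both cases $w_r$ is determined by $\omega$ and $(x,h,z)_{\le r}$, and the law of $h_r$ does not depend on $\tau$. So the enlarged kernel is a product of conditional densities. Lemma~\ref{lem:norm}(c,d) and $s\le1$ give
\[
\|B_\tau(a,c)\|\le2\tau\sqrt{N\bigl(R^2/(2\sigma^2s)+nL^2\bigr)}\le\kappa\tau/\sqrt s.
\]

\emph{Second-order bound.} Let $I_r$ be the product of the factors in \eqref{eq:S} for the first $r$ passes. Put $\theta=R^2/(\sigma^2\min(a,c))$ and
\[
M_r=\sum_{i\le r}\frac{\langle b_i,z_i-w_i-\tau b_i\rangle}{\sigma^2c_i}.
\]
Then $\partial_\tau^2I_N=I_N\bigl(M_N^2-\sum_i|b_i|^2/(\sigma^2c_i)\bigr)$. Under the factors of pass $r$, the increment $M_r-M_{r-1}$ has mean zero and variance at most $\theta$. Hence $I_r\,(M_r^2+(2N-r)\theta)$ is a certificate for $\partial_\tau^2I_N$, with $w$ as an extra output. Its initial value is $2N\theta\le\kappa^2/\min(a,c)$. Finally,
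\[
\frac{I_N(\tau)-I_N(0)}{\tau}-\frac{I_N(\tau')-I_N(0)}{\tau'}=\int_0^1\!\!\int_{\lambda\tau'}^{\lambda\tau}\partial_\tau^2I_N(\tau'')\,d\tau''\,d\lambda.
\]
Integrating the certificates and applying Lemma~\ref{lem:norm}(c) proves \eqref{eq:second}.
\end{proof}

\subsection{Lemmas on Chains of Layers}\label{app:lemmas}

A \emph{chain of spacing $\tau$} is a product $S_1\cdots S_k$ in which each $S_i$ equals $S_\tau(\tau/2,\tau/2)$ for some type. We assume in this subsection that $\kappa^2\tau\le1/100$, which implies $\tau L\le1/2$.

\begin{lemma}[Chains Are Smoothing]\label{lem:smooth}
Let $X$ be a chain of $k\ge1$ layers with $k\tau\le1$, and let $\rho=\min(k\tau,\kappa^{-2})$. Then $X$ is a finite sum $\sum_jA_jP_{s_j}$ with $0<s_j\le k\tau$ and
\[
\sum_j\|A_j\|\le C,\qquad\sum_j\frac{\|A_j\|}{\sqrt{s_j}}\le\frac C{\sqrt\rho},\qquad\sum_j\frac{\|A_j\|}{s_j}\le\frac{C\log(e/\tau)}{\rho}.
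\]
There is also a decomposition $X=\sum_jP_{s_j}A_j'$ with the same bounds.
\end{lemma}
\begin{proof}
Let $X_i=S_1\cdots S_i$ and $E_i=X_{i-1}B_\tau(\tau/2,\tau/4)$, where $B_\tau$ has the type of $S_i$. Then $X_i=X_{i-1}P_\tau+E_iP_{\tau/4}$. Iterating $u\le i$ times gives
\begin{equation}\label{eq:duhamel}
X_i=X_{i-u}P_{u\tau}+\sum_{j=1}^uE_{i-j+1}P_{(j-3/4)\tau}.
\end{equation}
Put $\mu=\kappa\sqrt\tau$ and $\ell=\lfloor1/(100\mu^2)\rfloor\ge1$. We claim that
\begin{equation}\label{eq:E}
\|E_i\|\le4\mu/\sqrt{\min(i,\ell)}.
\end{equation}
Assume this up to index $i\ge0$. Take $u=\min(i,\ell)$ in \eqref{eq:duhamel} and multiply on the right by $B_\tau(\tau/2,\tau/4)$. Each factor $P$ enlarges the left gap of $B_\tau$. By \eqref{eq:first} and Lemma~\ref{lem:norm}(a),
\[
\|E_{i+1}\|\le\frac{\mu}{\sqrt{u+1/2}}+\sum_{j=1}^u\frac{4\mu}{\sqrt{u-j+1}}\cdot\frac{\mu}{\sqrt{j-1/4}}\le\frac{\sqrt2\,\mu}{\sqrt{u+1}}+15\mu^2.
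\]
Here we used $\sum_{j=1}^u(j(u+1-j))^{-1/2}\le\pi$, which follows by comparing a convex function with its integral. Since $15\mu\le2/\sqrt\ell$, this proves \eqref{eq:E} for $i+1$.

Now use \eqref{eq:duhamel} with $i=k$ and $u=\min(k,\ell)$, so that $u\tau\ge\rho/200$. The first coefficient has norm at most one and is followed by $P_{u\tau}$. By \eqref{eq:E}, the $j$-th of the other coefficients has norm at most $(u(u+1-j))^{-1/2}$, and it is followed by $P_{s_j}$ with $s_j\ge j\tau/4$. For $\theta=0,\frac12,1$, the sum $\sum_{j\le u}j^{-\theta}(u+1-j)^{-1/2}$ is at most $2\sqrt u$, $\pi$ and $C\log(eu)/\sqrt u$, respectively. This gives the three bounds. The estimates of Lemma~\ref{lem:layer} are symmetric in left and right, so the mirrored argument gives the second decomposition.
\end{proof}

\begin{lemma}[Refining a Short Chain]\label{lem:cell}
Let $Y$ be one period of $q$ layers with spacing $\tau$, and let $Y'$ be $m$ periods with spacing $\tau/m$. Put $h=q\tau$. For $s,s'>0$ with $s+h+s'\le1$,
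\begin{equation}\label{eq:cell}
\|P_s(Y-Y')P_{s'}\|\le Ch^2\Bigl[\kappa^2\Bigl(\frac1s+\frac1{s'}\Bigr)+D\kappa\Bigl(\frac1{s\sqrt{s'}}+\frac1{s'\sqrt s}\Bigr)\Bigr].
\end{equation}
For $s+h\le1$, both $\|(Y-Y')P_s\|$ and $\|P_s(Y-Y')\|$ are at most $2\kappa h/\sqrt s$.
\end{lemma}
\begin{proof}
Let $Z=S_1\cdots S_M$ be either chain, with spacing $\nu=h/M$. Write $S_i=P_\nu+B_i$. Expanding according to the last factor $B_i$ gives
\[
Z-P_h=\sum_iS_1\cdots S_{i-1}B_iP_{(M-i)\nu}.
\]
By \eqref{eq:first}, $\|(Z-P_h)P_s\|\le\kappa h/\sqrt s$. With its mirror image, this proves the last claim.

Expanding according to both the first and the last such factor gives
\[
Z=P_h+\sum_iP_{(i-1)\nu}B_iP_{(M-i)\nu}+\sum_{i<j}P_{(i-1)\nu}B_i\,S_{i+1}\cdots S_{j-1}\,B_jP_{(M-j)\nu}.
\]
Multiply by $P_s$ on the left and $P_{s'}$ on the right. In the double sum, apply \eqref{eq:first} to $B_i$ with its left gap and to $B_j$ with its right gap. The double sum then has norm at most $\kappa^2h^2/\sqrt{ss'}$.

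Each term of the single sum has the form $B_\nu(s+\delta,s'+\delta')$ with $\delta,\delta'\le h$. We have
\[
B_\nu(s+\delta,s'+\delta')-B_\nu(s,s'+\delta')=(P_{s/2+\delta}-P_{s/2})\,B_\nu(s/2,s'+\delta').
\]
By \eqref{eq:heat} and \eqref{eq:first}, this has norm at most $2Dh\kappa\nu/(s\sqrt{s'})$. Removing $\delta'$ in the same way costs $2Dh\kappa\nu/(s'\sqrt s)$. Let $\nu_0=\tau/m$. By \eqref{eq:second}, replacing $B_\nu(s,s')$ by $(\nu/\nu_0)B_{\nu_0}(s,s')$ costs at most $\kappa^2\nu^2/\min(s,s')$.

Each type occurs $M/q$ times in $Z$. Summing over $i$, we find that $P_sZP_{s'}$ is within the right side of \eqref{eq:cell} of
\[
P_{s+h+s'}+\frac{h}{q\nu_0}\sum_{c=1}^qB^{(c)}_{\nu_0}(s,s'),
\]
where the superscript is the type. This kernel is the same for $Z=Y$ and $Z=Y'$.
\end{proof}

\begin{lemma}[Product Formula]\label{lem:product}
Let $\mathcal X_K$ be the chain of $K$ layers with spacing $1/K$ and periodic types. For all depths $K'\ge K$,
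\[
\|\mathcal X_K-\mathcal X_{K'}\|\le CqD\kappa^2(\kappa^2+\log K)\frac{\log K}K.
\]
\end{lemma}
\begin{proof}
We may assume $K\ge\max(100\kappa^2,3q)$, since otherwise the right side exceeds $2$ for large $C$. We first take $K'=mK$. With $Y,Y'$ as in Lemma~\ref{lem:cell} and $H=K/q=1/h$,
\[
\mathcal X_K-\mathcal X_{mK}=\sum_{i=0}^{H-1}Y^i\,(Y-Y')\,(Y')^{H-1-i}.
\]
Put $\rho_i=\min(ih,\kappa^{-2})$ and $\rho_i'=\rho_{H-1-i}$. Since $1-h\ge2/3$ and $\kappa\ge1$, we have $\max(\rho_i,\rho_i')\ge\kappa^{-2}/3$.

For $i=0$ and $i=H-1$, Lemma~\ref{lem:smooth} and the last claim of Lemma~\ref{lem:cell} bound the term by $C\kappa^2h$. For the other $i$, decompose $Y^i=\sum_jA_jP_{s_j}$ and $(Y')^{H-1-i}=\sum_jP_{s_j'}A_j'$ by Lemma~\ref{lem:smooth}, and apply \eqref{eq:cell} to each pair of terms. The $i$-th term has norm at most
\begin{align*}
&Ch^2\log(emK)\Bigl[\kappa^2\Bigl(\frac1{\rho_i}+\frac1{\rho_i'}\Bigr)+D\kappa\Bigl(\frac1{\rho_i\sqrt{\rho_i'}}+\frac1{\rho_i'\sqrt{\rho_i}}\Bigr)\Bigr]\\
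&\qquad\le Ch^2\log(emK)\,D\kappa^2\Bigl(\frac1{\rho_i}+\frac1{\rho_i'}\Bigr).
\end{align*}
Since $\sum_{i=1}^{H-2}h/\rho_i\le\kappa^2+\log(eK)$, we obtain
\begin{equation}\label{eq:multiple}
\|\mathcal X_K-\mathcal X_{mK}\|\le CqD\kappa^2(\kappa^2+\log K)\frac{\log(emK)}K.
\end{equation}

For general $K'$, choose $K''=2^jK$ with $K'\le K''<2K'$. Summing \eqref{eq:multiple} with $m=2$ over the depths $K,2K,\dots$ gives the claimed bound for $\|\mathcal X_K-\mathcal X_{K''}\|$. Comparing both $\mathcal X_{K'}$ and $\mathcal X_{K''}$ with $\mathcal X_{K'K''}$ bounds their distance by $CqD\kappa^2(\kappa^2+\log K')(\log K')/K'$. Up to an absolute constant, this is at most the same expression at $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:transfer}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma_0=\sigma(\sqrt n+\sqrt{2\log K})$. By L\'evy's maximal inequality and Gaussian concentration, the accumulated noises of one pass all have norm at most $\Gamma_0$ with probability at least $1-2/K$. This holds at every depth. By Lemma~\ref{lem:bounded}, with probability at least $1-2N/K$ all the vectors \eqref{eq:b} in a run have norm at most $R:=C(1+\Gamma_0)$.

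Replace each $b_r$ by its projection onto the ball of radius $R$. This preserves the Lipschitz bound in $w_r$. At each of the depths $K$ and $K'$, it changes the law of the transcript by at most $2N/K$.

Consider the modified network and condition on $\omega_0$. Split each interior noise term into two independent halves, and record the value of the stream between them. Given the layer seeds, the joint density of these values, the values read by the layers and the outputs is a product of Gaussian transition densities, by the chain rule in chronological order. Group the factors by layer. Then integrate out the internal values and the independent seeds. The result is the kernel $\mathcal X_K$, evaluated at the outputs $z=(y_K^t,p_0^t)_{t\le T}$ and the inputs $(x^t,\nabla l_t(y_K^t))_{t\le T}$.

By Assumption~\ref{as:data}, each input is a function of earlier outputs, and this function is the same at both depths. Lemma~\ref{lem:norm}(b) and averaging over $\omega_0$ give
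\[
d(K,K')\le\tfrac12\|\mathcal X_K-\mathcal X_{K'}\|+4N/K.
\]
Now apply Lemma~\ref{lem:product} with $D\le2\sqrt{nT}$ and $\kappa^2\le CT(\sigma^{-2}+n+\log K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
We have $\sup_\eta|F_K-F_{K'}|\le\varepsilon$, which gives (a).

For (b), Lemma~\ref{lem:bounded} with zero noise shows that $|\mathcal L_T|\le C$. Clip $l_T(y_K^T)$ to this range. The clipped loss is a bounded function of the transcript, and its mean is within $C\sigma\sqrt n$ of $\E\mathcal L_T$ by Proposition~\ref{prop:small}. So the two objectives differ by at most $C(\varepsilon+\sigma\sqrt n)$, uniformly in $\eta$.

For (c), the difference of the two averaged curves is $(\varepsilon/w)$-Lipschitz. Since $u_K$ is optimal at depth $K$, its regret $\Delta$ at depth $K'$ satisfies $\lambda(u_K-u_{K'})^2\le\Delta\le(\varepsilon/w)|u_K-u_{K'}|$. Both claims follow.
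\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
We compare depths $K=q2^J$ and $2K$, using the maps \eqref{eq:b} without projection.

\emph{Stage 1: A random half.} Pair the groups $2i-1$ and $2i$ of the deeper network. In each pair, select one group by an independent fair coin. Put $\epsilon_k=1$ for layers in selected groups and $\epsilon_k=-1$ for the others. Consider the network in which $b_{r,k}$, the vector \eqref{eq:b} of layer $k$, is multiplied by $(1+\epsilon_k)/(2K)$ in place of $1/(2K)$.

The unselected layers have no effect, and the selected ones have multiplier $1/K$. On the selected layers, noise levels $J$ and $J+1$ merge into independent terms with variance factor $\frac1{(J+1)(J+2)}+\frac1{J+2}=\frac1{J+1}$. So for every $\epsilon$, the transcript has exactly the depth-$K$ law.

\emph{Stage 2: The likelihood ratio.} Condition on all seeds. Let $\mathbf w_r\in(\R^n)^{2K+1}$ list the values read by the layers in pass $r$, together with the exit value. Let $\mathbf b_{r,k}$ be the list equal to $b_{r,k}$ at the positions that pass $r$ visits after layer $k$, and zero elsewhere. Then
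\[
\mathbf w_r=(x_r,\dots,x_r)+\frac1{2K}\sum_k\mathbf b_{r,k}+\Delta_r+\Xi_r,\qquad\Delta_r=\frac1{2K}\sum_k\epsilon_k\mathbf b_{r,k}.
\]
Here $\Xi_r$ is the list of accumulated noises, whose covariance $\Sigma$ is invertible. As functions of $\mathbf w=(\mathbf w_r)_r$, the terms $x_r$ and $\mathbf b_{r,k}$ do not involve $\epsilon$.

The map from $\mathbf w$ to $(\Xi_r)_r$ shifts each entry by a function of earlier entries, so it preserves Lebesgue measure. Write $|v|_*^2=\langle v,\Sigma^{-1}v\rangle$. The density of $\mathbf w$ relative to its law in the true depth-$2K$ network is therefore
\[
\exp(M-Q/2),\qquad Q=\sum_r|\Delta_r|_*^2,
\]
where $M$ is a linear function of $\epsilon$ for each fixed $\mathbf w$. Since $e^x\ge1+x$, the average of this density over $\epsilon$ is at least $1-\frac12\E_\epsilon Q$ at every point. The total variation distance is the mean of the positive part of one minus the density ratio. Hence
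\[
d(K,2K)\le\tfrac12\,\E\,\E_\epsilon Q,
\]
where the outer expectation is over the true depth-$2K$ run.

\emph{Stage 3: The cost of a shift.} The noise is a linear image $A\boldsymbol\gamma$ of a standard Gaussian vector, and $|Av|_*\le|v|$ for every $v$. The positions after layer $k$ consist of the exit and, for each type, an initial or final interval of groups. Such an interval is a disjoint union of dyadic intervals, with at most one from each level. Therefore
\[
|\mathbf b_{r,k}|_*^2\le\frac{|b_{r,k}|^2}{\sigma^2}\Bigl(1+q\sum_{j=0}^{J+1}(j+1)(j+2)\Bigr)\le\frac{q(J+3)^3}{\sigma^2}\,|b_{r,k}|^2.
\]
The signs are centered and independent across pairs, and each pair contains $2q$ layers. So
\[
\E_\epsilon|\Delta_r|_*^2\le\frac{2q}{4K^2}\sum_{k=1}^{2K}|\mathbf b_{r,k}|_*^2.
\]
Lemma~\ref{lem:bounded} gives $\E|b_{r,k}|^2\le C(1+n\sigma^2)$. Thus $d(K,2K)\le CT(\sigma^{-2}+n)(J+3)^3/K$. Summing over the depths $K,2K,4K,\dots$ proves the theorem.
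\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take $\beta=1$, $x^t=0$ and $f(y,W)=\phi(W)$, where $\phi$ is smooth, has compact support and equals the identity on $[-10,10]$. The initial weights are independent uniform signs. The training loss is $\cos y$ and the validation score is $\cos^2(y_K^T)$.

Let $e_t=K^{-1}\sum_k\phi(W_k^t)$. The exit noise has variance $\sigma^2$, so
\begin{equation}\label{eq:score}
F_K(\eta)=\tfrac12\bigl(1+e^{-2\sigma^2}\bigr)-e^{-2\sigma^2}\,\E\sin^2e_T.
\end{equation}
Put $\mu=\eta e^{-\sigma^2/2}$, and for $\mu\in[0,1]$ define
\[
\chi(x)=x+\mu\sin x,\qquad U_K(\mu)=\E\sin^2\chi^T(e_0),
\]
where $\chi^T$ is the $T$-th iterate. The map $\chi$ is odd. On $[0,\pi]$ it is an increasing concave bijection, and it is nondecreasing in $\mu$. Without noise, $e_t=\chi^t(e_0)$. We fix $m$ in Stage 2, and then take $C_0$ large in terms of $m$.

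\emph{Stage 1: Each depth has a good learning rate.} On $[0,\pi/2]$ we have $\sin x\ge2x/\pi$. Since $T\ge C_0\log K$, continuity gives $0<\mu_K\le\mu_{mK}\le1$ such that $\chi^T(K^{-1/2})=\pi/2$ at $\mu_K$ and $\chi^T((mK)^{-1/2})=\pi/2$ at $\mu_{mK}$. At $\mu_K$, concavity shows that $\chi^T$ maps $[\frac12K^{-1/2},K^{-1/2}]$ into $[\pi/4,\pi/2]$. A standard normal variable has absolute value in $[\frac12,1]$ with probability greater than $0.29$. By the central limit theorem, and by the same argument at depth $mK$,
\begin{equation}\label{eq:good}
U_K(\mu_K)\ge1/8,\qquad U_{mK}(\mu_{mK})\ge1/8.
\end{equation}

Let $\bar\mu=\mu_{mK}$, and let $x_t$ be the orbit of $(mK)^{-1/2}$ at this value. We have $x_{t+1}\ge(1+\bar\mu)x_t(1-\bar\mu x_t^2/6)$. Also $\sum_{t<T}\bar\mu x_t^2\le\frac{\pi^2}4\sum_{t<T}\bar\mu\sin x_t\le\pi^3/8$. Hence $\pi/2\ge(1+\bar\mu)^T(mK)^{-1/2}(1-\pi^3/48)$. For $K\ge25m$ it follows that
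\begin{equation}\label{eq:mubar}
(1+\bar\mu)^T\le5\sqrt{mK},\qquad\bar\mu T\le2\log K,\qquad\bar\mu\sigma^2K\le2/C_0.
\end{equation}

\emph{Stage 2: No learning rate is good at both depths.} Fix $\mu\in[0,1]$. Let $[a,a']\subset[0,\pi]$ be the preimage of $[0.1,\pi-0.1]$ under $\chi^T$. If $\mu>0$, put $j=\lceil\pi/(\mu\sin0.1)\rceil$, so that $\chi^j(0.1)\ge\pi-0.1$. Iterates of $\chi$ commute, so $\chi^T(\chi^j(a))\ge\chi^T(a')$. Therefore
\[
a'\le\chi^j(a)\le(1+\mu)^ja\le C_1a
\]
for an absolute constant $C_1$. The bound $a'\le C_1a$ also holds at $\mu=0$.

If $U_K(\mu)\ge1/16$, then $\Prob(a\le|e_0|\le C_1a)\ge1/16-\sin^20.1\ge1/20$. The distribution function of $\sqrt Ke_0$ converges uniformly to the normal one. For large $K$, this forces $a\sqrt K\in[c_2,C_2]$ with absolute constants $c_2,C_2>0$. Choose a power of two $m>(C_2/c_2)^2$. The same number $a$ cannot satisfy this condition at both depths, so
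\begin{equation}\label{eq:bad}
\min\bigl(U_K(\mu),U_{mK}(\mu)\bigr)<1/16\qquad\text{for all }\mu\in[0,1].
\end{equation}

\emph{Stage 3: The noise is negligible.} Let $\mu\le\bar\mu$, and consider either depth. First run the dynamics with $\phi$ replaced by the identity. Let $\Xi^t$ be the forward exit noise, $Z_k^t$ the backward accumulated noise at layer $k$, and $\bar Z^t$ its average over the layers. Then
\[
e_{t+1}=e_t+\eta\sin(e_t+\Xi^t)-\eta\bar Z^t.
\]
Given the past, $e_{t+1}$ has mean $\chi(e_t)$ and variance at most $2\eta^2\sigma^2\le6\bar\mu^2\sigma^2$. Put $d_t=e_t-\chi^t(e_0)$. Since $\chi$ is $(1+\bar\mu)$-Lipschitz, $(1+\bar\mu)^{-2t}(d_t^2+3\bar\mu\sigma^2)$ is a nonnegative supermartingale. By its maximal inequality and \eqref{eq:mubar},
\[
\Prob\Bigl(\max_{t\le T}|d_t|>\delta\Bigr)\le\frac{3\bar\mu\sigma^2\cdot25mK}{\delta^2}\le\frac{150m}{C_0\delta^2}.
\]
Moreover, $W_k^t-e_t=W_k^0-e_0-\eta\sum_{s<t}(Z_k^s-\bar Z^s)$. The last term is a Gaussian random walk of total variance at most $4\eta^2\sigma^2T\le48(\log K)/(C_0K)$. By the Gaussian maximal inequality and a union bound over the layers, all these walks stay in $[-1,1]$ with probability tending to one as $K\to\infty$.

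If they do, and $\max_t|d_t|\le\delta\le1$, then all weights stay in $[-10,10]$, so the dynamics agrees with the one for $\phi$. Taking $\delta$ small and then $C_0$ large, we conclude that $\E\sin^2e_T$ is within $1/100$ of $U_K(\mu)$ at depth $K$, and of $U_{mK}(\mu)$ at depth $mK$.

Set $\bar\eta=e^{\sigma^2/2}\bar\mu$. By \eqref{eq:score}, \eqref{eq:good} and \eqref{eq:bad}, every $\eta\in[0,\bar\eta]$ has regret at least $e^{-2}(1/16-2/100)\ge1/200$ at one of the two depths. If $\sigma=0$, Stage 3 is not needed and the argument covers all $\eta\in[0,1]$.

\emph{Muon and row normalization.} Let $\sigma=0$. Let each $W_k$ be a row of two independent uniform signs, apply $\phi$ entrywise, and use $l_t(y)=\cos y^{(1)}+(-1)^ty^{(2)}$. The score and $e_t$ refer to the first coordinate. On a single row, both optimizers take the step $-\eta G_k/|G_k|$, and $G_k=(-\sin e_t,(-1)^t)$ while the weights lie in $[-10,10]^2$. So $e_{t+1}=\chi(e_t)$, where now
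\[
\chi(x)=x+\eta\,\frac{\sin x}{\sqrt{1+\sin^2x}}.
\]
The second coordinate moves by an alternating sum of the numbers $\eta(1+\sin^2e_t)^{-1/2}$. This sequence has total variation less than $1$, because $|e_t|$ increases within $[0,\pi]$. The alternating sums are therefore at most $2$ in absolute value, and the weights remain in $[-10,10]^2$.

The new $\chi$ has the same symmetry, monotonicity and concavity as before. On $[0,\pi]$, its increment lies between $\eta\sin x/\sqrt2$ and $\eta\sin x$. The proofs of \eqref{eq:good} and \eqref{eq:bad} apply with $\mu=\eta$ and with $j$ doubled, and the conclusion follows.
\end{proof}

\begin{remark}\label{rem:rate}
At $\eta=0$, the first problem has $F_K=\frac12+\frac12e^{-2\sigma^2}\cos^K(2/K)$. Hence $d(K,2K)\ge c/K$ for large $K$, with an absolute constant $c>0$, for every noise of level $\sigma\le1$.
\end{remark}

\section{Discussion}\label{app:discussion}

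We check Assumptions~\ref{as:opt}--\ref{as:data} for the optimizers and blocks used in practice.

\subsection{Optimizers}

Consider an update with decoupled weight decay, $W^{t+1}=(1-\eta_t\lambda)W^t-\eta_t\Delta^t$, where $\lambda>0$, $0\le\eta_t\lambda\le1$ and $\|\Delta^t\|\le c$ in some norm. By induction, $\|W^t\|\le\max(\|W^0\|,c/\lambda)$. For a bounded initialization, $\Omega$ can therefore be a ball that depends neither on $T$ nor on the learning rates.

Sign descent, Muon with the exact polar factor, and row or column normalization all have bounded directions, with or without momentum. So does AdamW when $\beta_1^2<\beta_2$, by the Cauchy--Schwarz inequality. These rules are invariant under rescaling of the gradients, provided the AdamW parameter $\epsilon$ is rescaled too. Giving them $G_k$ in place of $\alpha G_k$ is thus the usual prescription of a depth-independent learning rate. Any other layerwise rule is covered if it is followed by projection onto a fixed ball. Initializations that are independent given a shared variable, such as tied weights, are covered by conditioning on that variable.

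\subsection{Multi-Layer and Attention Blocks}

Let $\Omega$ be bounded. Consider a branch made of a fixed number of linear or convolutional layers and Lipschitz activations, such as ReLU. Its Lipschitz constant and the norm of its backpropagated Jacobian are at most the product of the corresponding bounds for its layers, and its value at zero is bounded. So Assumption~\ref{as:branch} holds for every block depth.

A pre-norm branch first applies LayerNorm or RMSNorm with a positive stabilizing constant. That map is smooth and Lipschitz and has bounded image. Softmax attention, with any number of heads and with or without a causal mask, is smooth in its input and weights. It is therefore bounded, with bounded derivative, on a ball containing this image, uniformly over $\Omega$. The same holds for smooth gated MLPs. Alternating attention and MLP branches gives $q=2$.

Finally, a bounded embedding table gives bounded inputs, and cross-entropy composed with a bounded linear head has a bounded gradient. The gradients of the embedding and of the head are functions of the data, their current weights, $p_0^t$ and $y_K^t$. If they are trained by one of the rules above, Assumption~\ref{as:data} holds.

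\end{document}
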